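\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Sharp Bounds on the Type II Error of Randomness Tests Based on Universal Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing the hypothesis that the letters of a sequence are independent and uniformly distributed. Ryabko and Monarev showed that a universal code gives a test which is consistent against all stationary ergodic sources, but their theorem provides no rate. We describe a universal code for which the Type II error of the same test obeys an explicit finite-sample bound for every stationary source. Roughly, the test achieves with $n$ letters at least what the Neyman--Pearson test, which knows the source, achieves with $\log n$ letters. No test admits a better bound of this kind: at a fixed level $\alpha$, our upper and lower bounds differ only by a factor $1-\alpha+o(1)$ and a change of $O(\sqrt n\log^{3/2}n)$ in the sample length. We also find the minimax error for small, including exponentially small, levels.
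\end{abstract}

\section{Introduction}

A random number generator is expected to produce independent and uniformly distributed letters. This is the null hypothesis $H_0$. Since the possible defects of a generator are not known in advance, it is natural to take as the alternative $H_1$ all the other stationary ergodic sources. Ryabko and Monarev (2005) proposed to reject $H_0$ when a lossless code shortens the sample by at least $\log(1/\alpha)+1$ bits. They proved that the Type I error is at most $\alpha$ and, in their Theorem~2, that the Type II error tends to $0$ under $H_1$ if the code is universal.

This approach has been developed in several directions. Ryabko and Astola (2006) applied it to other null hypotheses. B.~Ryabko (2019) proved that, for every stationary ergodic source, the $p$-value of the test has the same exponent as that of the Neyman--Pearson test. These are limit theorems, and they do not bound the Type II error for a sample of a given length. More precise results are known in narrower settings. Ziv (1990) showed that the Lempel--Ziv test is asymptotically optimal among finite-state decision rules (see also Merhav, 2024), and Wolfer and Kontorovich (2019) gave finite-sample bounds for Markov alternatives.

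No bound can tend to $0$ uniformly over $H_1$, because some sources are hard to detect even when they are known. The proper question is how much is lost by \emph{not} knowing the source. In this paper we answer it, assuming only stationarity.

Firstly, we construct a universal code whose test has the following property. If some test, designed for the source, has level at most $1/2$, Type II error $b$, and a critical region of at most $n/32$ words, then our test has Type II error at most $32b$ on $n$ letters, for all $n$ above a threshold that does not depend on the source. Theorem~1 is the precise form of this inequality, and Theorem~2 shows that it is asymptotically sharp, including its constant, for every collection of Neyman--Pearson errors that a stationary source can have.

Secondly, we treat small levels of significance. Suppose that an unknown critical region of $m$ words of length $s$ and of small level $a$ exposes the source. Theorem~3 shows that testing at a small level $\alpha$ needs asymptotically
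\[
m+s\,\frac{\log\alpha}{\log a}
\]
letters. Thirdly, we determine the rates of decay that can be guaranteed (Theorem~4). For example, for binary sources whose Neyman--Pearson error on $s$ bits is $O(2^{-cs})$, the Type II error of our test is $O(n^{-c})$, and no test attains $o(n^{-c})$ for all ergodic sources of this kind.

Several ideas in the proofs come from earlier work. Averaging over the windows of a stationary sample, to compare long samples with short ones, is used by D.~Ryabko (2009, Lemma~2). Thresholds exponential in a block length were found by Wyner and Ziv (1996) in universal classification. The Poisson law for word counts in a random sequence is due to Peres and Weiss (see \'Alvarez, Becher and Mereb, 2022); our Lemma~1 is a quantitative form of it, obtained with the same tools. Pointers to earlier occurrences go back to Ziv and Lempel (1977), and ergodic counterexamples built from periodic pieces appear in Shields (1993).

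Section~2 describes the code and gives the two main bounds. Section~3 deals with small levels, rates and the block length. All proofs are collected in the Appendix.

\section{A universal code as a basis for finite-sample testing}

\textbf{2.1. The compression test and the Neyman--Pearson errors}

Let $A=\{0,\dots,K-1\}$, $K\ge2$, and let $U$ be the source of $H_0$. We write $\log=\log_2$ and $y_+=\max(y,0)$. A code $\varphi$ is a sequence of injective maps $\varphi_n:A^n\to\{0,1\}^*$. It is universal if $|\varphi_n(x_1\dots x_n)|/n$ tends almost surely to the entropy rate $h(\pi)$ for every stationary ergodic source $\pi$. The test $\Gamma^{(n)}_{\alpha,\varphi}$ of Ryabko and Monarev rejects $H_0$ on $x\in A^n$ if and only if
\[
|\varphi_n(x)|\le n\log K-\log(1/\alpha)-1 .
\]
By their Theorem~1 it has level $\alpha$, that is, Type I error at most $\alpha$. For any test $\psi$, possibly randomized, $\beta(\psi,\pi)$ denotes the probability that $\psi$ accepts $H_0$ when the source is $\pi$.

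We compare the test with an observer who knows $\pi$. Put
\[
b_\pi(s,m)=\min\{\pi(A^s\setminus R):\ R\subset A^s,\ |R|\le m\}.
\]
This is the Type II error of the Neyman--Pearson test of level $m/K^s$ on $s$ letters. It does not decrease with $s$ for fixed $m$, since the words of $R$ can be replaced by their prefixes.

\medskip
\noindent\textbf{2.2. Description of the code}

The windows of length $s$ of a word $x\in A^n$ are $W_t=x_t\dots x_{t+s-1}$, $t=1,\dots,n-s+1$. Let $N_w$ be the number of windows equal to $w$, and put
\[
T_{s,j}(x)=\sum_{w\in A^s}\min(N_w,j),\qquad
C_{s,m}(x)=\max_{R\subset A^s,\,|R|\le m}\ \sum_{w\in R}N_w .
\]
The second statistic counts the occurrences of the $m$ most frequent words. It is an off-line, sliding-window relative of the order test of Ryabko and Monarev. Let $Z_\lambda$ be a Poisson variable with mean $\lambda$, and for real $t\ge0$ let
\[
\mu_{s,j}(t)=K^s\,\mathsf E\min(Z_{t/K^s},j).
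\]
For $1\le s,j,m\le n$ define the scores
\[
\sigma_{s,j}=\frac{\bigl(\mu_{s,j}(n)-5\sqrt{sn}-T_{s,j}\bigr)_+^2}{ns^2},\qquad
\tau_{s,m}=\frac{(C_{s,m}-m)L-3n\log L}{s},
\]
where $L=\log(K^s/m)$ and the second score is used only if $L\ge4$. Let $D(x)\ge 0$ be the largest of all these scores.

\medskip
\noindent\textbf{Claim 1.} \emph{There is a prefix code $\varphi$ with}
\begin{equation}\label{len}
|\varphi_n(x)|=\bigl\lceil n\log K-D(x)+\log(K^2n^4)\bigr\rceil ,
\end{equation}
\emph{and this code is universal.}
\medskip

From now on $\Gamma^{(n)}_\alpha$ is the test built from this code. It uses only the codeword length, and $D(x)$ can be evaluated to any given precision in time polynomial in $n$. By (\ref{len}), every accepted word satisfies
\begin{equation}\label{acc}
D(x)<\Lambda,\qquad\mbox{where }\ \Lambda=\log(4K^2n^4/\alpha).
\end{equation}

\noindent\textbf{Comment 1.} A finite-sample theorem cannot hold for all universal codes, because universality does not depend on any finite number of the maps $\varphi_n$. However, any code can be combined with $\varphi$ by sending a flag bit and the shorter of the two codewords. The test of the combined code rejects whenever $\Gamma^{(n)}_{\alpha/2}$ does.

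\medskip
\noindent\textbf{2.3. The Type II error for an arbitrary stationary source}

Call a pair of integers $(s,m)$ \emph{admissible} if $1\le m\le K^s/2$, and put
\[
F(t;s,m)=\max_{j\ge1}\bigl(\mu_{s,j}(t)-jm\bigr).
\]
Informally, if $t$ balls are thrown at random into $K^s$ cells, about $F(t;s,m)_+$ of them land outside the $m$ fullest cells.

\medskip
\noindent\textbf{Claim 2.} \emph{For admissible $(s,m)$ and $t,d\ge0$,}
\begin{gather}
t-m-\frac{t^2}{2K^s}\ \le\ K^s\bigl(1-e^{-t/K^s}\bigr)-m\ \le\ F(t;s,m)\ \le\ t-m,\label{F1}\\
F(t+d;s,m)\ \ge\ F(t;s,m)+d/8 .\label{F2}
\end{gather}

The quantity that governs the Type II error is
\[
B_\pi(t)=\min\Bigl\{1,\ \inf_{s,m}\frac{t\,b_\pi(s,m)}{F(t;s,m)}\Bigr\},
\]
where the infimum is over the admissible pairs with $F(t;s,m)>0$, and $\inf\emptyset=\infty$. For $n\ge2$ put
\[
s_0=\lceil 2\log_K n\rceil,\qquad \kappa=s_0\sqrt{n\Lambda},\qquad \Delta=60\kappa .
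\]
Thus $\Delta=O(\sqrt n\log^{3/2}n)$ for fixed $\alpha$, and $\Delta=o(n)$ whenever $\log(1/\alpha)=o(n/\log^2n)$. The constant $60$ has not been optimized.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $n\ge2$, $\alpha\in(0,1)$ and $\Delta<n$. For every stationary source $\pi$,}
\[
\beta(\Gamma^{(n)}_\alpha,\pi)\ \le\ \frac{n}{n-\Delta}\,B_\pi(n-\Delta).
\]

By (\ref{F1}) and (\ref{F2}), $F(t;s,m)\ge t/8-m$. So if $\Delta\le n/2$, then
\begin{equation}\label{simple}
\beta(\Gamma^{(n)}_\alpha,\pi)\le32\,b_\pi(s,m)\quad\mbox{for all admissible $(s,m)$ with }m\le n/32 .
\end{equation}
If $\pi\ne U$ is ergodic, then $h(\pi)<\log K$, and the Shannon--McMillan theorem gives admissible pairs with arbitrarily small $b_\pi(s,m)$. Hence (\ref{simple}) contains the consistency statement of Ryabko and Monarev for this code.

The next theorem says that every test meets a source which is at least as easy as $\pi$ for the Neyman--Pearson observer, but on which the test does essentially no better than the bound of Theorem~1.

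\medskip
\noindent\textbf{Theorem 2.} \emph{Let $n\ge2$, $\alpha\in(0,1)$ and $\Delta<n$. For every stationary source $\pi$ and every test $\psi$ of level $\alpha$ on $A^n$, there is a stationary source $\xi$ such that $b_\xi(s,m)\le b_\pi(s,m)$ for all admissible pairs and}
\[
\beta(\psi,\xi)\ \ge\ \Bigl(1-\alpha-\frac1n\Bigr)\frac{n}{n+\Delta}\,B_\pi(n+\Delta).
\]
\emph{For any $S$ and $\delta>0$, the source $\xi$ can be taken to be an ergodic Markov chain of finite order, if these inequalities are required only for $s\le S$ and up to an additive error $\delta$.}

\medskip
\noindent\textbf{Comment 2.} For fixed $\alpha$, the factor $1-\alpha$ can be attained too. Apply $\Gamma^{(n)}_{1/n}$ and, if it accepts, reject with probability $\alpha-1/n$. This test has level $\alpha$, its Type II error is $(1-\alpha+1/n)\,\beta(\Gamma^{(n)}_{1/n},\pi)$, and the corresponding $\Delta$ is still $O(\sqrt n\log^{3/2}n)$.

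\section{Small levels of significance, rates and the block length}

\textbf{3.1. Small levels of significance}

The $p$-value theorem of B.~Ryabko (2019) corresponds to levels $\alpha=2^{-rn}$, which are too small for Theorem~1. The following result applies to them. With $L=\log(K^s/m)$ as before, put
\[
\theta=\frac1n\Bigl(m+\frac{s\log(1/\alpha)}{L}\Bigr),\qquad
\varepsilon=\frac sn+\frac{3\log L}{L}+\frac{(1+\log n)\log(4K^2n^4)}{n}.
\]

\noindent\textbf{Theorem 3.} \emph{(i) For all $n$, $\alpha\in(0,1)$ and $s,m\ge1$ with $L\ge4$, and every stationary source $\pi$,}
\[
(1-\theta-\varepsilon)\,\beta(\Gamma^{(n)}_\alpha,\pi)\ \le\ b_\pi(s,m).
\]
\emph{(ii) Let $s,m,\alpha$ and $b\in(0,1]$ depend on $n$ in such a way that $s/n\to0$, $L\to\infty$ and $\alpha\to0$. There is a sequence $\eta_n\to0$ with the following property. For all large $n$ and every test $\psi$ of level $\alpha$ on $A^n$, some stationary ergodic Markov source $\xi$ of finite order satisfies $b_\xi(s,m)\le b$ and}
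\[
\beta(\psi,\xi)\ \ge\ (1-\eta_n)\min\Bigl\{1,\ \frac{b}{(1-\theta)_++\eta_n}\Bigr\}.
\]

Under the conditions of (ii) we have $\varepsilon\to0$. So, if $\theta\to\theta_0<1$, the minimax Type II error over the ergodic sources with $b_\pi(s,m)\le b$ is asymptotically
\[
\min\{1,\ b/(1-\theta_0)\},
\]
and our test attains it without knowing $s$, $m$ or $b$. If $\theta_0\ge1$ and $b$ is fixed, the minimax error tends to $1$. The critical sample length is therefore $m+s\log(1/\alpha)/L$. The second term is what an observer who knows the critical region spends on repeating it until the level falls to $\alpha$. The first term is the cost of not knowing the region.

\medskip
\noindent\textbf{Comment 3.} For an ergodic source one can make $b_\pi(s,m)$ small with $L/s$ close to $\log K-h(\pi)$. Hence part (i) gives consistency at the levels $2^{-rn}$ for all $r<\log K-h(\pi)$, which is the optimal exponent found by B.~Ryabko, now with a bound for each $n$. We do not obtain a sharp constant when $m/K^s$ stays away from $0$ and, at the same time, $\log(1/\alpha)$ is of order $n/\log^2n$ or larger.

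\medskip
\noindent\textbf{3.2. Rates of decay and the choice of the block length}

In Theorems 2 and 3 the difficult source depends on $n$. We now show that a single ergodic source suffices. Fix $a\in(0,1/2]$, and put $b_s(\pi)=b_\pi(s,\lfloor aK^s\rfloor)$ and $\lambda_a=-\ln(1-a)$.

\medskip
\noindent\textbf{Theorem 4.} \emph{Let $\alpha\in(0,1)$ be fixed.}

\emph{(i) If $\lambda>\lambda_a$, then for all $n\ge n_0(K,\alpha,a,\lambda)$, all $s$ with $\lambda K^s\le n$ and all stationary $\pi$,}
\[
\beta(\Gamma^{(n)}_\alpha,\pi)\le\frac{9\lambda}{\lambda-\lambda_a}\,b_s(\pi).
\]

\emph{(ii) Let $0<\lambda<\lambda_a$, let $\psi_n$ be any tests of level $\alpha$ on $A^n$, and let $r_s$ be a positive nonincreasing sequence tending to $0$. There is a stationary ergodic source $\xi$ with $b_s(\xi)\le r_s$ for all large $s$ and}
\[
\beta(\psi_{\lfloor\lambda K^s\rfloor},\xi)\ge\frac{1-\alpha}{16}\,r_{s-1}\qquad\mbox{\emph{for infinitely many }}s .
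\]

Taking $r_s=K^{-cs}$ gives the order $n^{-c}$ announced in the Introduction.

Ryabko and Monarev used two-faced processes to argue for long blocks, and suggested the informal rule $n\asymp s2^{s/2}$ for binary data, based on the birthday problem. Theorem~4 shows that a guarantee for all stationary ergodic sources needs many more letters. The threshold is $n=\lambda_aK^s$, the time at which a random sequence has displayed a fraction $a$ of all the words of length $s$.

\section{Appendix}

Besides the ergodic theorem and the Shannon--McMillan--Breiman theorem, we use two known inequalities.

(a) McDiarmid (1989). If a function $f$ of $n$ independent variables changes by at most $s$ when one variable is changed, then each of the events $f\ge\mathsf Ef+y$ and $f\le\mathsf Ef-y$ has probability at most $\exp(-2y^2/(ns^2))$, for $y>0$.

(b) Arratia, Goldstein and Gordon (1989, Theorem 1). Let $I_t$ be finitely many indicators whose sum has mean $\lambda>0$. Suppose that each $I_t$ is independent of the family $(I_u)_{u\notin V_t}$, where $t\in V_t$. Then the total variation distance between the sum and $Z_\lambda$ is at most
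\[
\frac1\lambda\sum_t\Bigl(\sum_{u\in V_t}\mathsf EI_t\,\mathsf EI_u+\sum_{u\in V_t\setminus\{t\}}\mathsf EI_tI_u\Bigr).
\]

Changing a letter changes at most $s$ windows, so (a) applies to $T_{s,j}$ and to $N_w$. We also use the identity
\begin{equation}\label{der}
\mu_{s,j}'(t)=\mathsf P(Z_{t/K^s}\le j-1).
\end{equation}

\noindent\textbf{Lemma 1.} \emph{Under $H_0$, $|\mathsf ET_{s,j}-\mu_{s,j}(n)|\le5\sqrt{sn}$ for $s\le n$ and $j\ge1$.}

\medskip
\emph{Proof.} Put $N=n-s+1$ and $\lambda=NK^{-s}$. For $t<u$ we have $U(W_t=W_u)=K^{-s}$, even if the windows overlap, because each letter of $W_u$ must equal a specified earlier letter. Therefore
\[
\sum_w\operatorname{Var}N_w=N+N(N-1)K^{-s}-N^2K^{-s}\le N .
\]
Let $d_w$ be the total variation distance between $N_w$ and $Z_\lambda$. Apply (b) with $V_t=\{u:|u-t|<s\}$ and sum over $w$. This gives
\[
\sum_wd_w\le\frac{(2s-1)NK^{-s}+(2s-2)NK^{-s}}{\lambda}\le4s .
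\]
Couple $N_w$ and $Z_\lambda$ so that they differ with probability $d_w$. Both have mean $\lambda$, so the Cauchy--Schwarz inequality gives $\mathsf E|N_w-Z_\lambda|\le\sqrt{2d_w(\operatorname{Var}N_w+\lambda)}$. A second application of it yields
\[
|\mathsf ET_{s,j}-\mu_{s,j}(N)|\le\sum_w\mathsf E|N_w-Z_\lambda|\le\sqrt{4s\cdot4N}\le4\sqrt{sn}.
\]
Finally, $|\mu_{s,j}(n)-\mu_{s,j}(N)|\le s\le\sqrt{sn}$ by (\ref{der}). \hfill$\square$

\medskip
\noindent\textbf{Lemma 2.} \emph{For $y>0$, $U(\sigma_{s,j}\ge y)\le2^{-y}$ and $U(\tau_{s,m}\ge y)\le s2^{-y}$.}

\medskip
\emph{Proof.} By Lemma~1, $\sigma_{s,j}\ge y$ implies $T_{s,j}\le\mathsf ET_{s,j}-s\sqrt{ny}$, and the first bound follows from (a). The event $\tau_{s,m}\ge y$ is the event $C_{s,m}\ge c$, where
\[
(c-m)L=sy+3n\log L .
\]
We may assume $c\le n$. Recall that $L\ge4$, and consider two cases.

\emph{Case 1: $m\ge n/L^2$.} If $C_{s,m}\ge c$, at least $c-m$ windows are equal to a window that starts earlier. At least $u=\lceil(c-m)/s\rceil$ of them start in the same residue class modulo $s$, and hence are disjoint. There are $s$ classes, each with at most $n/s$ windows. So there are at most $s2^{n/s}n^u$ ways to choose these $u$ windows and their earlier copies. For each choice, $su$ distinct letters must equal specified earlier letters, which has probability $K^{-su}$. Since $nK^{-s}\le L^22^{-L}\le1$, the event has probability at most
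\[
s\,2^{n/s}\bigl(L^22^{-L}\bigr)^{(c-m)/s}\le s\,2^{(n+2n\log L-(c-m)L)/s}\le s2^{-y}.
\]

\emph{Case 2: $m<n/L^2$.} For $R\subset A^s$ with $|R|=m$, let $Q_R$ be the average of the uniform distributions on $R$ and on $A^s$. For $k=1,\dots,s$ put
\[
E_{k,R}(x)=\prod_{t=1}^{n-s+1}K\,Q_R(x_{t+k-1}\mid x_t\dots x_{t+k-2}),
\]
where each factor uses the conditional law under $Q_R$ of the $k$-th letter given the first $k-1$. Under $H_0$ each factor has conditional mean $1$ given the letters before $x_{t+k-1}$, so $\mathsf EE_{k,R}=1$.

The function $E_{k,R}$ depends on $R$ only through the multiset of its prefixes of length $k$. So there are at most $H_k=\binom{K^k+m}{m}$ such functions. For $K^k\le m$ we have $\log H_k\le K^k\log(2em/K^k)$. Since $2^{-v}(v+5/2)$ decreases for $v\ge0$, these terms sum to at most $m\sum_{i\ge0}2^{-i}(i+5/2)=7m$. There are at most $L+1$ other values of $k$, and for them $\log H_k\le m\log(2eK^k/m)\le m(L+3)$. Thus
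\[
\sum_{k=1}^s\log H_k\le m(L^2+4L+10)\le3mL^2<3n .
\]
Suppose that at least $c$ windows lie in $R$. We have $K^sQ_R\ge2^{L-1}$ on $R$ and $K^sQ_R=1/2$ elsewhere, so by the chain rule
\[
\prod_{k=1}^s\frac{E_{k,R}}{H_k}\ge2^{-3n}\prod_tK^sQ_R(W_t)\ge2^{cL-4n}\ge2^{sy}.
\]
Hence $E_{k,R}\ge H_k2^y$ for some $k$. Markov's inequality and a union bound over $k$ and over the at most $H_k$ functions give the bound $s2^{-y}$. \hfill$\square$

\medskip
\emph{Proof of Claim 1.} We have $0\le D\le n\log K$, and Lemma~2 gives $U(D\ge y)\le2n^32^{-y}$. Therefore, under $H_0$,
\[
\mathsf E2^D=1+\ln2\int_0^{n\log K}2^y\,U(D>y)\,dy\le1+2n^4\ln K\le K^2n^4 .
\]
This implies the Kraft inequality for the lengths (\ref{len}), so the code exists.

Let $\pi$ be stationary and ergodic, with $h=h(\pi)$. By the Kraft inequality, the event $|\varphi_n(x)|\le-\log\pi(x)-2\log n$ has probability at most $n^{-2}$. The Borel--Cantelli lemma and the Shannon--McMillan--Breiman theorem now give $\liminf|\varphi_n|/n\ge h$ almost surely.

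The opposite bound is immediate if $h=\log K$. Otherwise let $0<\delta<\min(1,\log K-h)$. For large $s$ there is $R\subset A^s$ with $\pi(R)\ge1-\delta$ and $m=|R|\le2^{s(h+\delta)}$, and moreover $L\ge4$ and $3\log L\le\delta s$. By the ergodic theorem, $\liminf C_{s,m}/n\ge1-\delta$ almost surely. Hence
\[
\liminf D/n\ge\liminf\tau_{s,m}/n\ge(1-\delta)(\log K-h-\delta)-\delta .
\]
Letting $\delta\to0$ gives $\limsup|\varphi_n|/n\le h$. \hfill$\square$

\medskip
\emph{Proof of Claim 2.} The lower bounds in (\ref{F1}) come from $j=1$, and the upper bound from $\mu_{s,j}(t)\le t$. For (\ref{F2}), put $\lambda=t/K^s$ and note that
\begin{equation}\label{inc}
\mu_{s,j+1}(t)-\mu_{s,j}(t)=K^s\,\mathsf P(Z_\lambda\ge j+1)\le t/(j+1).
\end{equation}
Thus, on a bounded interval, $F$ is a maximum of finitely many smooth functions, and so is continuous.

Let $j$ attain the maximum at $t$. Then the difference in (\ref{inc}) is at most $m\le K^s/2$, so $\mathsf P(Z_\lambda\le j)\ge1/2$. This forces $\lambda\le3j$, since otherwise Cantelli's inequality would give $\mathsf P(Z_\lambda\le j)\le1/(1+4\lambda/9)<1/2$. Consequently $\mathsf P(Z_\lambda=j)\le3\,\mathsf P(Z_\lambda=j-1)$, and $\mathsf P(Z_\lambda\le j-1)\ge1/8$. By (\ref{der}), the right derivative of $F$ is at least $1/8$ at every point. \hfill$\square$

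\medskip
The upper bounds rest on the following observation. Suppose that every word accepted by $\Gamma^{(n)}_\alpha$ has at least $M$ windows outside a set $R\subset A^s$. For stationary $\pi$, the expected number of windows outside $R$ is $(n-s+1)\pi(A^s\setminus R)$. Hence
\begin{equation}\label{avg}
M\,\beta(\Gamma^{(n)}_\alpha,\pi)\le n\,\pi(A^s\setminus R).
\end{equation}

\emph{Proof of Theorem 1.} The assumption $\Delta<n$ implies $s_0<n$. Put $t=n-\Delta$, and let $x$ be accepted. For $s\le s_0$ and $j\le n$, (\ref{acc}) and $\Lambda\ge4$ give
\[
T_{s,j}(x)\ge\mu_{s,j}(n)-5\sqrt{sn}-s\sqrt{n\Lambda}\ge\mu_{s,j}(n)-3.5\kappa .
\]
Let $(s,m)$ be admissible with $s\le s_0$, and let $|R|\le m$. For every $j$, the number of windows outside $R$ is at least $T_{s,j}-jm$. By (\ref{inc}), the maximum defining $F(n;s,m)$ is attained at some $j\le n$. So, by (\ref{F2}), the number of windows outside $R$ is at least
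\begin{equation}\label{out}
F(n;s,m)-3.5\kappa\ \ge\ F(t;s,m)+4\kappa .
\end{equation}
Taking the optimal $R$ in (\ref{avg}), we obtain
\begin{equation}\label{goal}
F(t;s,m)\,\beta(\Gamma^{(n)}_\alpha,\pi)\le n\,b_\pi(s,m).
\end{equation}

Now let $s>s_0$ and $F(t;s,m)>0$. Then $m<n\le K^{s_0}/2$, so $(s_0,m)$ is admissible. Since $K^{s_0}\ge t^2$, (\ref{F1}) gives $F(t;s,m)\le t-m\le F(t;s_0,m)+1/2$. Also $b_\pi(s_0,m)\le b_\pi(s,m)$. Thus (\ref{out}) and (\ref{avg}) for the pair $(s_0,m)$ imply (\ref{goal}) for $(s,m)$. Taking the infimum over all pairs completes the proof. \hfill$\square$

\medskip
The lower bounds use periodic sources. For $x\in A^n$, let $\rho_x$ be the stationary source that emits $xxx\dots$ from a uniformly chosen starting position. Let $\rho_0$ be the source that emits only zeros. The \emph{cyclic windows} of $x$ are the windows of $xxx\dots$ starting at the positions $1,\dots,n$.

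For a test $\psi$ of level $\alpha$ on $A^n$, put $\bar\psi(x)=\beta(\psi,\rho_x)$. This is the acceptance probability averaged over the cyclic shifts of $x$. A cyclic shift preserves the uniform distribution, so
\begin{equation}\label{shift}
\mathsf E_U\,\bar\psi(x)\ge1-\alpha .
\end{equation}
If $0^s\in R$ and exactly $M$ cyclic windows of $x$ lie outside $R$, then the source $\xi=p\rho_x+(1-p)\rho_0$ satisfies
\begin{equation}\label{mix}
\xi(A^s\setminus R)=pM/n,\qquad\beta(\psi,\xi)\ge p\,\bar\psi(x).
\end{equation}

To obtain an ergodic source from a stationary source $\xi$, take the Markov chain of order $S-1$ that has the same distribution on $A^S$ as $(1-\delta)\xi+\delta U$. Its transition probabilities are positive, so it is ergodic. It changes the probability of any event determined by $S$ letters by at most $\delta$. We call this the \emph{Markov approximation} of $\xi$.

\medskip
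\emph{Proof of Theorem 2.} Call $x$ \emph{good} if
\[
T_{s,j}\le\mathsf E_UT_{s,j}+\kappa,\qquad|N_w-(n-s+1)K^{-s}|\le\kappa
\]
for all $s\le s_0$, $j\le n$ and $w\in A^s$. These are at most $n^2+4K^{s_0}\le5Kn^2$ one-sided conditions. By (a), each fails under $H_0$ with probability at most $e^{-2\Lambda}\le(4K^2n^4)^{-2}$. So $x$ is good with probability at least $1-1/n$. By (\ref{shift}), some good $x$ has $\bar\psi(x)\ge1-\alpha-1/n$. Fix this $x$ and put $t=n+\Delta$.

We show that for every admissible $(s,m)$ there is $R\subset A^s$ with $0^s\in R$ and $|R|\le m$ such that the number $M$ of cyclic windows outside $R$ satisfies
\begin{equation}\label{miss}
M\le F(t;s,m)_+ .
\end{equation}

First let $s\le s_0$. Let $N^\circ_w$ and $T^\circ_{s,j}$ be computed from the cyclic windows. There are $s-1\le\kappa$ additional windows, so Lemma~1 and the goodness of $x$ give
\[
T^\circ_{s,j}\le\mu_{s,j}(n)+4.5\kappa\quad(j\le n),\qquad\max_wN^\circ_w-N^\circ_{0^s}\le3\kappa .
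\]
Let $R$ consist of $0^s$ and the $m-1$ other words with the largest counts $N^\circ_w$, and let $j$ be the largest count outside $R$. If $j=0$, then $M=0$. Otherwise every word of $R\setminus\{0^s\}$ has count at least $j$, and by (\ref{F2})
\[
M=T^\circ_{s,j}-jm+(j-N^\circ_{0^s})_+\le F(n;s,m)+7.5\kappa\le F(t;s,m).
\]

Now let $s>s_0$. Let $R$ consist of $0^s$ and the first $\min(m-1,n)$ cyclic windows, so that $M\le(n-m+1)_+$. Since $n+3\le t\le2n$ and $K^s\ge n^2$, (\ref{F1}) gives $F(t;s,m)\ge t-m-2\ge n-m+1$. This proves (\ref{miss}).

Take $\xi=p\rho_x+(1-p)\rho_0$ with $p=(n/t)B_\pi(t)$. By (\ref{mix}), (\ref{miss}) and the definition of $B_\pi$,
\[
b_\xi(s,m)\le B_\pi(t)\,F(t;s,m)_+/t\le b_\pi(s,m),
\]
and $\beta(\psi,\xi)\ge(1-\alpha-1/n)p$. The last assertion follows by Markov approximation with words of length $\max(S,n)$. \hfill$\square$

\medskip
\emph{Proof of Theorem 3.} (i) We may assume $s,m\le n$, since otherwise $1-\theta-\varepsilon<0$. By (\ref{acc}), an accepted word has $C_{s,m}<m+(s\Lambda+3n\log L)/L$. Also $s\le L+\log m$, so $s/L\le1+\log n$. Hence at least $n(1-\theta-\varepsilon)$ of its windows lie outside any set of $m$ words, and (\ref{avg}) gives the claim.

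(ii) Fix $\eta\in(0,1/2)$. All the limits below are uniform in $\psi$. Put $d=\min\{\log K,(1+\eta)L/s\}$. By continuity, some mixture $P$ of the uniform distribution on $A$ and the point mass at $0$ has Kullback--Leibler divergence $d$ from the uniform distribution. Under $P$, the variable $\log(KP(X))$ has mean $d$ and variance at most $c_Kd$, where $c_K$ depends only on $K$. Indeed, $r\ln^2r$ is at most a constant multiple of $r\ln r-r+1$ on $[0,K]$; put $r=KP(X)$ and average over uniform $X$.

Let $R_1$ consist of the $\lceil\eta m\rceil$ most probable words under the product law $P^s$, including $0^s$. We claim that $P^s(R_1)\to1$. If $d=\log K$, then $P^s$ is the point mass at $0^s$. Otherwise $\log(K^sP^s(w))$ has mean $(1+\eta)L$ and variance $O(L)$, so it exceeds $L+\log(1/\eta)$ with probability tending to $1$. Any such word has $P^s(w)>1/(\eta m)$ and therefore lies in $R_1$.

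Put
\[
\ell_0=\min\{n,\ m-\lceil\eta m\rceil\},\qquad
\ell_1=\min\bigl\{n-\ell_0,\ \lfloor(1-2\eta)s\log(1/\alpha)/L\rfloor\bigr\}.
\]
Then $\ell_0+\ell_1\ge\min\{n,(1-2\eta)\theta n-2\}$. Let $Q$ be the law of $n$ independent letters that have law $P$ at the positions $\ell_0+1,\dots,\ell_0+\ell_1$ and are uniform elsewhere. Let $R(x)$ consist of $R_1$ and the first $\ell_0$ cyclic windows of $x$, so that $|R(x)|\le m$.

Under $Q$, among the next $\ell_1$ cyclic windows, the expected number outside $R_1$ is at most $s+n(1-P^s(R_1))=o(n)$. So, with $Q$-probability tending to $1$, the fraction of all cyclic windows outside $R(x)$ is at most
\[
\bigl(1-(1-2\eta)\theta\bigr)_++\eta\ \le\ \gamma,\qquad\mbox{where }\ \gamma=(1-\theta)_++3\eta .
\]

Under $Q$, the variable $\log(Q(x)/U(x))$ has mean $\ell_1d\le(1-\eta)\log(1/\alpha)$ and variance $O(\log(1/\alpha))$. So $Q(x)\le\alpha^{\eta/2-1}U(x)$ with $Q$-probability tending to $1$. By (\ref{shift}),
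\[
\mathsf E_Q\bigl(1-\bar\psi(x)\bigr)\le o(1)+\alpha^{\eta/2}\to0 .
\]
Thus, for large $n$, some $x$ has $\bar\psi(x)>1-\eta$ and at most $\gamma n$ cyclic windows outside $R(x)$. Apply (\ref{mix}) with $p=(1-\eta)\min\{1,b/\gamma\}$. We obtain a source with
\[
b_\xi(s,m)<b,\qquad\beta(\psi,\xi)>(1-\eta)^2\min\{1,b/\gamma\}.
\]
Both strict inequalities survive a sufficiently close Markov approximation. It remains to let $\eta$ tend to $0$ slowly with $n$ and to put $\eta_n=3\eta$. \hfill$\square$

\medskip
\emph{Proof of Theorem 4.} (i) Put $m=\lfloor aK^s\rfloor$. The case $m=0$ is trivial, since then $b_s(\pi)=1$. Otherwise $F(\lambda_aK^s;s,m)\ge0$ by (\ref{F1}). By (\ref{F2}), for large $n$,
\[
F(n-\Delta;s,m)\ge\frac{n(1-\lambda_a/\lambda)-\Delta}{8}\ge\frac{n(\lambda-\lambda_a)}{9\lambda},
\]
and Theorem~1 applies.

(ii) Choose $a'$ with $1-e^{-\lambda}<a'<a$, and let $n=\lfloor\lambda K^s\rfloor$. The number of distinct windows of length $s$ is $T_{s,1}$, and $\mu_{s,1}(n)\le(1-e^{-\lambda})K^s$. By Lemma~1 and (a), a uniform $x\in A^n$ has at most $a'K^s$ distinct cyclic windows of length $s$ with probability tending to $1$. By (\ref{shift}), for large $s$ some such $x$ also has $\bar\psi_n(x)\ge(1-\alpha)/2$. For every $s'\ge s$, this word has at most $a'K^{s'}$ distinct cyclic windows of length $s'$.

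Take such words $x^{(j)}$, of lengths $n_j=\lfloor\lambda K^{s_j}\rfloor$, for a sequence $s_1<s_2<\dots$, and put $p_j=r_{s_j-1}/4$. Let the sequence grow so fast that
\[
p_1\le\tfrac14,\quad p_{j+1}\le\tfrac12p_j,\quad s_j\le n_j,\quad
\sum_{i<j}n_i=o(n_j),\quad\sum_{j\ge1}(2/3)^{2n_j}\le\tfrac13 .
\]
Put $p_0=1-\sum_{j\ge1}p_j$. Define the blocks $y_0=0$ (one letter) and $y_j=x^{(j)}x^{(j)}$ for $j\ge1$. Concatenate independent blocks, choosing $y_j$ with probability proportional to $p_j/|y_j|$. The type of the current block and the position inside it form an irreducible positive recurrent Markov chain, in which each position of $y_j$ has stationary probability $p_j/|y_j|$. Let $\xi$ be the output of the stationary chain. It is stationary and ergodic.

With probability $p_j/2$ the sample starts in the first half of a block $y_j$. In that case its first $n_j$ letters are a uniformly chosen cyclic shift of $x^{(j)}$. So
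\[
\beta(\psi_{n_j},\xi)\ge\frac{p_j}2\cdot\frac{1-\alpha}2=\frac{1-\alpha}{16}\,r_{s_j-1}.
\]

Let $s_J\le s<s_{J+1}$, and let $R$ be the set of words of length $s$ that occur in concatenations of $y_0,\dots,y_J$. A window of length $s$ meets a block of a given type $j>J$ with probability at most $p_j+(s-1)p_j/|y_j|\le2p_j$. Hence
\[
\xi(A^s\setminus R)\le4p_{J+1}=r_{s_{J+1}-1}\le r_s .
\]

It remains to count the words of $R$. At most $a'K^s+\sum_{j<J}n_j=(a'+o(1))K^s$ of them lie inside one block. Any other word consists of a suffix of a block, a sequence of whole blocks, and a prefix of a block. Since $\sum_{j\ge0}(2/3)^{|y_j|}\le1$, induction on $\ell$ shows that there are at most $(3/2)^\ell$ sequences of whole blocks with total length $\ell$. As $J\le s$, there are at most $(J+1)^2s^2(3/2)^s=o(K^s)$ words of the second kind. Thus $|R|\le aK^s$ for large $s$, and $b_s(\xi)\le r_s$. \hfill$\square$

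\section*{References}
\begin{description}
\item[] \'Alvarez, N., Becher, V., Mereb, M., 2022. Poisson generic sequences. arXiv:2202.01632.
\item[] Arratia, R., Goldstein, L., Gordon, L., 1989. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17, 9--25.
\item[] McDiarmid, C., 1989. On the method of bounded differences. In: \emph{Surveys in Combinatorics}, Cambridge University Press, 148--188.
\item[] Merhav, N., 2024. On Jacob Ziv's individual-sequence approach to information theory. arXiv:2406.02904.
\item[] Ryabko, B., 2019. On asymptotically optimal tests for random number generators. arXiv:1912.06542.
\item[] Ryabko, B., Astola, J., 2006. Universal codes as a basis for time series testing. \emph{Statistical Methodology} 3, 375--397.
\item[] Ryabko, B.Ya., Monarev, V.A., 2005. Using information theory approach to randomness testing. arXiv:cs/0504006.
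\item[] Ryabko, D., 2009. A criterion for hypothesis testing for stationary processes. arXiv:0905.4937.
\item[] Shields, P.C., 1993. Universal redundancy rates do not exist. \emph{IEEE Trans. Inform. Theory} 39, 520--524.
\item[] Wolfer, G., Kontorovich, A., 2019. Minimax testing of identity to a reference ergodic Markov chain. arXiv:1902.00080.
\item[] Wyner, A.D., Ziv, J., 1996. Classification with finite memory. \emph{IEEE Trans. Inform. Theory} 42, 337--347.
\item[] Ziv, J., 1990. Compression, tests for randomness and estimating the statistical model of an individual sequence. In: Capocelli, R.M. (ed.), \emph{Sequences}, Springer, 366--373.
\item[] Ziv, J., Lempel, A., 1977. A universal algorithm for sequential data compression. \emph{IEEE Trans. Inform. Theory} 23, 337--343.
\end{description}

\end{document}
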